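\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Bern}{\mathrm{Bern}}

\begin{document}

\title{A Short Proof of Source-Channel Matching for the Binary Symmetric Markov Source}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we give a short, self-contained proof of the matching theorem of Kourtellaris, Stavrou and Charalambous. It says that a stationary binary symmetric Markov source with Hamming distortion is transmitted optimally, without coding, over a suitably tuned binary state symmetric channel whose average cost is fixed by an equality constraint. A chain rule read backward in time bounds the nonanticipative rate distortion function from below. A chain rule read forward bounds the capacity from above. With the channel started in steady state, the two bounds differ by at most one bit per block, and the uncoded scheme lies between them. We also obtain an exponential bound on the excess distortion probability that holds at every block length.
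\end{abstract}

\section{Introduction}

In this paper we revisit joint source-channel coding (JSCC) without delay, in which the encoder and the decoder may remember the past but cannot see the future. The question is when a source and a channel with memory fit each other so well that no coding is needed.

Matching of memoryless pairs is characterized in \cite{GRV}. Kourtellaris, Stavrou and Charalambous \cite{KSC} treat pairs with memory by means of the nonanticipative rate distortion function (RDF), which goes back to \cite{GP}. They give a conditional coding theorem, and they match the binary symmetric Markov source (BSMS) to a binary state symmetric channel (BSSC); see also \cite{KCB}. Their proof solves two optimization problems separately. i) The RDF is computed from a variational description of the optimal reproduction distribution, which is taken to be stationary. This is carried out in \cite{SKC}, where the compact formula $h(m)-h(D)$ appears. ii) The capacity is taken from \cite{KC}, which starts from the structural results of \cite{CB}. The two answers are then compared. Related work includes a closed-form causal RDF for a scheduling problem \cite{JMP}, the capacity of the channel without cost \cite{PAW}, and matching through time reversibility \cite{GC}.

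Here neither problem is solved on its own. 1) We bound the RDF from below in three lines, by reading the source backward in time. No structure or stationarity of the reproduction is assumed. 2) We bound the capacity from above, and a one-step induction shows that the uncoded scheme meets both constraints. It is therefore squeezed between the bounds, and we never compute its mutual information or its output law. 3) We bound its excess distortion probability directly. The assumptions are those of the example in \cite{KSC}: a stationary source, Hamming distortion, the matched channel in steady state, and an equality cost constraint.

The squeeze follows the logic of \cite{GRV}, and the capacity bound is the usual feedback converse \cite{Massey}. The convex function $J$ below is familiar from \cite{WZ76}, and the martingale in step 3) is a two-state version of the one in \cite{GO}. The main simplification is step 1), which we have not found in the literature. The customary forward chain rule leaves entropies $H(X_i|Y^i)$ that must be carried from one time to the next, for instance by Mrs.\ Gerber's lemma \cite{WZ73}. In the backward direction they do not arise.

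\section{Symbol-by-Symbol Codes with Memory}

We use the model of \cite{KSC}. Time runs over $0,\dots,n$, and we write $x_i^j=(x_i,\dots,x_j)$ and $x^j=x_0^j$. The source, channel input, channel output and reproduction are $X_i,A_i,B_i,Y_i$. Their alphabets are Polish spaces until Section~\ref{sec:ex}. Information is measured in bits, and $h$ is the binary entropy function.

\begin{definition}[System]
Given the source sequence $X^n$, the variables $A_i,B_i,Y_i$ are drawn in this order, for $i=0,\dots,n$, from an encoder $P_{A_i|A^{i-1},B^{i-1},X^i}$, a channel $P_{B_i|B^{i-1},A^i,X^i}$ and a decoder $P_{Y_i|Y^{i-1},B^i}$. The encoder is without feedback if it ignores $B^{i-1}$.
\end{definition}

Let $d_{0,n}(x^n,y^n)\ge0$ be the distortion and $c_{0,n}(a^n,b^{n-1})\ge0$ the cost. The average distortion and the average cost are their expectations divided by $n+1$.

\begin{definition}[Symbol-by-Symbol Code]
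An encoder and a decoder form an $(n,d,\epsilon,P)$ code if their average cost is at most $P$ and
\begin{equation}\label{eq:excess}
\PP\{d_{0,n}(X^n,Y^n)>(n+1)d\}\le\epsilon .
\end{equation}
\end{definition}

\section{The Nonanticipative RDF}

A reproduction distribution $P_{Y^n|X^n}$ is \emph{causal} if it has the form $\otimes_{i=0}^nP_{Y_i|Y^{i-1},X^i}$. Equivalently, for each $i$ the law of $Y^i$ given $X^n$ depends only on $X^i$.

\begin{definition}[Nonanticipative RDF]
Let
\[
R^{na}_{0,n}(D)=\inf\frac{1}{n+1}I(X^n;Y^n),
\]
where the infimum is over all causal reproduction distributions with average distortion at most $D$. Let $R^{na}(D)=\lim_nR^{na}_{0,n}(D)$ when the limit exists.
\end{definition}

This definition is all that we use. In particular, we neither use nor reprove the general variational formula that \cite[Thm.~III.2]{KSC} quotes from earlier work.

\section{The Coding Theorem}

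Every code induces a causal reproduction distribution, because $(A^i,B^i,Y^i)$ is generated from $X^i$ alone. Since the decoder sees only the channel output, data processing gives
\begin{equation}\label{eq:dpi}
I(X^n;Y^n)\le I(X^n;B^n).
\end{equation}

\begin{definition}[Realization]
A causal distribution $P^*_{Y^n|X^n}$ is realized at cost $P$ if it is induced by an encoder and a decoder whose average cost is at most $P$.
\end{definition}

\begin{theorem}[Achievability]\label{thm:ach}
If $P^*_{Y^n|X^n}$ is realized at cost $P$, and \eqref{eq:excess} holds under $P^*_{Y^n|X^n}\otimes P_{X^n}$, then an $(n,d,\epsilon,P)$ code exists.
\end{theorem}

\begin{proof}
Take the realizing encoder and decoder. They meet the cost constraint. Under them $(X^n,Y^n)$ has the law $P^*_{Y^n|X^n}\otimes P_{X^n}$, so \eqref{eq:excess} holds.
\end{proof}

This gives \cite[Thm.~IV.2]{KSC}. There the realization is supplied by hypothesis (3), and we read the matching assumption as saying that it obeys the cost constraint. The substance of \cite{KSC} is to exhibit a source with memory, and a channel, for which such a realization exists and is optimal. We now prove that result.

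\section{JSCC of the Binary Symmetric Markov Source over the Binary State Symmetric Channel}\label{sec:ex}

Besides the chain rule and data processing, we use two standard facts.
\begin{itemize}
\item Mutual information is convex in the channel for a fixed input law, and concave in the input law for a fixed channel \cite[Thm.~2.7.4]{CT}.
\item If $V$ has mean zero and takes values in an interval of length $\ell$, then $\EE e^{tV}\le e^{t^2\ell^2/8}$ for all real $t$ (Hoeffding's lemma \cite{Hoeffding}).
\end{itemize}

\subsection{Bounds for the Source and the Channel}

Fix $0<p<1$. The BSMS$(p)$ starts from a uniform bit $X_0$ and evolves by $X_{i+1}=X_i\oplus Z_{i+1}$, where the $Z_i$ are i.i.d.\ $\Bern(p)$ and independent of $X_0$. The distortion is $\sum_{i=0}^nE_i$, where $E_i=X_i\oplus Y_i$.

For independent $Z\sim\Bern(p)$ and $E\sim\Bern(t)$, put
\[
J(t)=I(Z;Z\oplus E)=h\big(p(1-t)+(1-p)t\big)-h(t).
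\]
The channel from $Z$ to $Z\oplus E$ is affine in $t$, so $J$ is convex on $[0,1]$. It is positive on $[0,\frac12)$ and vanishes at $\frac12$, so it is strictly decreasing on $[0,\frac12]$.

\begin{lemma}\label{lem:source}
For the BSMS$(p)$, every causal reproduction with average distortion at most $D\le\frac12$ satisfies
\[
I(X^n;Y^n)\ge(n+1)J(D).
\]
\end{lemma}

\begin{proof}
Run the source for one more step, with $Z_{n+1}$ independent of $(X^n,Y^n)$. Then $I(X^n;Y^n)=I(X^{n+1};Y^n)$. Apply the chain rule backward in time and drop the term $I(X_{n+1};Y^n)$:
\begin{align*}
I(X^n;Y^n)&\ge\sum_{i=0}^nI(X_i;Y^n\,|\,X_{i+1}^{n+1})\\
&=\sum_{i=0}^nI(Z_{i+1};Y^n,X_{i+1}^{n+1})\\
&\ge\sum_{i=0}^nI(Z_{i+1};X_{i+1}\oplus Y_i).
\end{align*}
The equality holds for two reasons. Given $X_{i+1}$, the bits $X_i$ and $Z_{i+1}$ determine each other. Also, $Z_{i+1}$ is independent of $X_{i+1}^{n+1}$, because $X_i$ is uniform.

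Now $X_{i+1}\oplus Y_i=Z_{i+1}\oplus E_i$, and by causality $Z_{i+1}$ is independent of $E_i$. So the $i$th term of the last sum is $J(\EE E_i)$. Jensen's inequality and the monotonicity of $J$ finish the proof.
\end{proof}

The BSSC$(\alpha_1,\beta_1)$ has binary input and output, and its state at time $i\ge1$ is $S_i=A_i\oplus B_{i-1}$. It outputs $B_i=A_i$ with probability $\alpha_1$ if $S_i=0$, and with probability $\beta_1$ if $S_i=1$. Each use of state $0$ costs one unit, and state $1$ is free. As in \cite[Sec.~V]{KSC}, the average cost is required to equal a given $\kappa\in[0,1]$:
\begin{equation}\label{eq:cost}
\frac1{n+1}\sum_{i=0}^n\PP\{S_i=0\}=\kappa .
\end{equation}
The computations in \cite{KSC} are made in steady state. We make this precise by drawing the initial state $S_0\sim\Bern(1-\kappa)$ independently of $(X^n,A_0)$, and revealing it to neither terminal. Remark~\ref{rem:start} treats a fixed start.

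Let $C^{fb}_{0,n}(\kappa)$ be the supremum of $\frac1{n+1}I(X^n;B^n)$ over all finite-alphabet sources and all encoders satisfying \eqref{eq:cost}. Let $C^{nfb}_{0,n}(\kappa)$ be the same supremum over encoders without feedback. Dropping the subscript denotes the limit in $n$.

For $i\ge1$, consider the output increment $W_i=B_i\oplus B_{i-1}$. It is the sum of the state $S_i$ and the noise $A_i\oplus B_i$. Hence, given $(X^n,A^i,B^{i-1})$, it is the output of a fixed binary channel with input $S_i$. When the input of that channel is $0$ with probability $\kappa$, its mutual information is the concave function
\begin{align*}
G(\kappa)={}&h\big(\alpha_1\kappa+(1-\beta_1)(1-\kappa)\big)\\
&-\kappa h(\alpha_1)-(1-\kappa)h(\beta_1).
\end{align*}

\begin{proposition}\label{prop:channel}
On the BSSC$(\alpha_1,\beta_1)$, every source and encoder satisfying \eqref{eq:cost} obey
\[
I(X^n;B^n)\le1+nG(\kappa).
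\]
Moreover, $C^{fb}(\kappa)=G(\kappa)$.
\end{proposition}

\begin{proof}
The first output contributes at most one bit. For $i\ge1$,
\begin{align*}
&I(X^n;B_i|B^{i-1})\\
&\quad\le H(W_i|B^{i-1})-H(W_i|X^n,A^i,B^{i-1})\\
&\quad\le H(W_i)-H(W_i|S_i)=G(\PP\{S_i=0\}).
\end{align*}
By \eqref{eq:cost}, these $n$ probabilities average to $\kappa$. Summing and using concavity gives the bound.

With feedback, take $X_i$ i.i.d.\ $\Bern(1-\kappa)$, and send $A_0=0$ and $A_i=X_i\oplus B_{i-1}$. Then $S_i=X_i$ for $i\ge1$, and the pairs $(S_i,W_i)$ are i.i.d. Hence $I(X^n;B^n)\ge I(S_1^n;W_1^n)=nG(\kappa)$.
\end{proof}

The same display bounds $I(A^i;B_i|B^{i-1})$, so nothing changes if capacity is defined through the directed information from $A^n$ to $B^n$.

\subsection{Matching the Source to the Channel}

For $0\le D\le\frac12$, the parameters of \cite{KSC} are
\begin{gather*}
m=1-p-D+2pD,\\
\alpha=\frac{(1-p)(1-D)}{m},\qquad\beta=\frac{p(1-D)}{1-m}.
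\end{gather*}
Put $\eta=p(1-p)/(m(1-m))$. Since $m$ lies between $p$ and $1-p$, we have $4p(1-p)\le\eta\le1$.

\begin{theorem}[Matching]\label{thm:main}
Let $0<p<1$ and $0\le D\le\frac12$. Send the BSMS$(p)$ over the BSSC$(\alpha,\beta)$, started in steady state, under \eqref{eq:cost} with $\kappa=m$.

{\bf(1)} The uncoded scheme $A_i=X_i$, $Y_i=B_i$ has average distortion $D$ and average cost $m$. Its information rate tends to
\begin{align*}
R^{na}(D)&=C^{nfb}(m)=C^{fb}(m)\\
&=h(p)-mh(\alpha)-(1-m)h(\beta).
\end{align*}

{\bf(2)} For all $n\ge0$ and $\delta>0$, the uncoded scheme satisfies
\[
\PP\Big\{\sum_{i=0}^nE_i>(n+1)(D+\delta)\Big\}\le e^{-2\eta^2(n+1)\delta^2}.
\]
It is thus an $(n,D+\delta,\epsilon,m)$ code, with $\epsilon$ the right-hand side.

{\bf(3)} For any sequence of codes satisfying \eqref{eq:cost}, with or without feedback, the average distortions $D_n$ satisfy $\liminf_n D_n\ge D$. Their excess distortion probability cannot tend to zero at a level $d<D$.
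\end{theorem}

\begin{proof}
{\bf(1)} Let $E\sim\Bern(D)$ and $W\sim\Bern(p)$ be independent, and put $S=E\oplus W$. By Bayes' rule,
\begin{gather*}
m=\PP\{S=0\},\\
\alpha=\PP\{E=0|S=0\},\qquad\beta=\PP\{E=0|S=1\}.
\end{gather*}
So the BSSC$(\alpha,\beta)$ is the channel that draws its noise from $P_{E|S}$, and its output increment is $S\oplus E=W$. Consequently
\begin{equation}\label{eq:same}
G(m)=I(S;W)=I(W;W\oplus E)=J(D).
\end{equation}
Written as $H(W)-H(W|S)$, this number is the expression in the theorem.

Under uncoded transmission the channel noise is $E_i$, and $S_{i+1}=E_i\oplus Z_{i+1}$. If $S_i$ has the law of $S$, then $E_i$ has the law of $E$. Since $Z_{i+1}$ is an independent $\Bern(p)$ bit, $S_{i+1}$ then has the law of $S$ again. This holds for $S_0$, hence at all times. The scheme therefore has average distortion $D$ and average cost $m$.

It is causal and uses no feedback, so it is admissible in all three optimization problems. Lemma~\ref{lem:source}, Proposition~\ref{prop:channel} and \eqref{eq:same} give
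\begin{align*}
J(D)&\le R^{na}_{0,n}(D)\le\frac{I(X^n;B^n)}{n+1}\le C^{nfb}_{0,n}(m)\\
&\le C^{fb}_{0,n}(m)\le J(D)+\frac1{n+1}.
\end{align*}
Letting $n\to\infty$ proves (1).

{\bf(2)} Since $E_i$ is drawn from $P_{E|S}(\cdot|E_{i-1}\oplus Z_i)$, the errors form a Markov chain. Its transition probabilities are
\begin{align*}
0\to1:&\quad(1-p)(1-\alpha)+p(1-\beta)=\eta D,\\
1\to0:&\quad p\alpha+(1-p)\beta=\eta(1-D).
\end{align*}
Put $M_0=E_0-D$ and $M_i=E_i-\EE[E_i|E^{i-1}]$. Then $E_i-D=(1-\eta)(E_{i-1}-D)+M_i$ for $i\ge1$, and therefore
\[
\sum_{i=0}^n(E_i-D)=\sum_{j=0}^nc_jM_j,\quad
c_j=\sum_{k=0}^{n-j}(1-\eta)^k\le\frac1\eta .
\]
Given $E^{j-1}$, the variable $c_jM_j$ has mean zero and lies in an interval of length at most $1/\eta$. Applying Hoeffding's lemma for $j=n,\dots,0$ gives
\[
\EE\exp\Big(t\sum_{i=0}^n(E_i-D)\Big)\le\exp\frac{(n+1)t^2}{8\eta^2}.
\]
Markov's inequality with $t=4\eta^2\delta$ proves (2).

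{\bf(3)} Suppose that $D_n\le D'<D$ for infinitely many $n$. For these $n$, Lemma~\ref{lem:source}, \eqref{eq:dpi}, Proposition~\ref{prop:channel} and \eqref{eq:same} give $(n+1)J(D')\le1+nJ(D)$. This is impossible for large $n$, since $J(D')>J(D)$. Finally, a code with excess distortion probability $\epsilon$ at a level $d\ge0$ has $D_n\le d+\epsilon$, which gives the last assertion.
\end{proof}

Two trivial cases complete the RDF formula of \cite[Thm.~V.1]{KSC}. For $D>\frac12$, a constant reproduction gives $R^{na}(D)=0$. For $p\in\{0,1\}$ we have $H(X^n)=1$, so $R^{na}(D)=0=J(D)$.

The excess distortion bound in \cite{KSC} is
\[
\exp\Big(-\frac{\lambda^2((n+1)\delta-2/\lambda)^2}{2(n+1)}\Big),\qquad n>\frac{2}{\lambda\delta},
\]
with a constant $\lambda\le\min\{p,1-p\}\le\eta$. Its exponent is at most $\lambda^2(n+1)\delta^2/2$ in absolute value, so part (2) implies it.

\begin{remark}[A Fixed Start]\label{rem:start}
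Suppose instead that $S_0=A_0\oplus b_{-1}$ for a fixed bit $b_{-1}$. The errors of the uncoded scheme follow the same Markov chain from another initial law, so $|\EE E_i-D|\le(1-\eta)^i$. The average distortion and cost become $D+O(1/n)$ and $m+O(1/n)$. The proof of (2) applies after centering each $E_i$ at its mean. The first use still carries at most one bit and costs at most one unit. Since $J$ and $G$ are continuous, all the limiting statements persist when distortion and cost are prescribed in the limit.
\end{remark}

\begin{remark}[The Equality Constraint]
The equality in \eqref{eq:cost} cannot in general be relaxed to ``$\le$''. For $p=D=\frac14$ we have $m=\frac58$, $\alpha=\frac9{10}$ and $\beta=\frac12$. Here $G(\frac12)\approx0.1468$ exceeds $G(m)\approx0.1432$.
\end{remark}

\begin{remark}[Unmatched Parameters]
In \cite[Prop.~V.2]{KSC} it is also asserted that a specified Markov input attains $G(\kappa)$ without feedback for general $(\alpha_1,\beta_1,\kappa)$. We have proved this only for the matched parameters, which is all that the matching theorem needs. The general assertion fails. For $\alpha_1=\beta_1=\frac34$ and $\kappa=\frac58$, the channel is memoryless and the specified input is the BSMS$(\frac14)$. Then $W_i=Z_i\oplus E_i\oplus E_{i-1}$ is a sum of three independent $\Bern(\frac14)$ bits, and
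\[
\EE(-1)^{W_i}=\tfrac18,\qquad\EE(-1)^{W_i+W_{i+1}}=\tfrac1{16}\ne\tfrac1{64}.
\]
The increments are stationary and dependent, so their entropy rate is below $H(W_1)$. The information rate is therefore below $H(W_1)-h(\frac14)=G(\kappa)$.
\end{remark}

\section{Conclusions}

The matching of the BSMS to the BSSC rests on one identity. Under uncoded transmission the channel state splits in two ways,
\[
S_i=E_{i-1}\oplus Z_i=E_i\oplus W_i .
\]
Any causal reproduction must carry the information that this state holds about the source increment $Z_i$. The channel can carry only the information that it holds about the output increment $W_i$. For the matched parameters both equal $h(m)-h(D)$. This gives the RDF, the capacity at cost exactly $m$, and the asymptotic optimality of uncoded transmission in one step.

\end{document}
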